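\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\vf}[1]{\boldsymbol{#1}}
\newcommand{\va}{\vf a}
\newcommand{\vtheta}{\vf\theta}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\begin{document}

\begin{center}
  \Large{\bf Sharp computational limits for regression with hidden
    linear covariates in Ising models}
  \\[1em]
  \normalsize
  Short title: The computational price of hidden covariates
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
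\end{center}

\begin{abstract}
  A binary vector is drawn from a known Ising model of maximum degree
  $d\ge3$, tilted by an unknown sparse linear term, and is observed only
  through Gaussian noise of variance $\sigma^2$.  The parameters at the
  tilted sites are bounded.  Lasso estimates the tilt from a number of
  observations proportional to $\sigma^2$.  We show that, unless
  $\NP=\RP$, the best exponent of $\sigma$ for a polynomial time
  estimator is exactly $d+1$, $d+2$ or $d+3$, according as
  $d\equiv1\pmod4$, $d$ is even, or $d\equiv3\pmod4$.  The lower bound is
  for the worst case over Ising models.  It holds with one unknown
  parameter and with $\sigma$ any fixed positive power of the dimension.
  If $d\ge5$ and all parameters are bounded by a large enough constant,
  the lower bound on the exponent loses at most 2, and it loses nothing
  when $d\equiv1\pmod4$.  We also show that, unless $\NP=\RP$, the graph
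  of an Ising model of large constant width cannot be recovered from
  noisy, flipped or partly missing data in time polynomial in the
  dimension, the noise level and the inverse of the smallest interaction,
  although polynomially many observations determine it.
\end{abstract}

\section{Introduction}

The statistical theory of $\ell_1$ regularized regression (Lasso) now
reaches well beyond linear and generalized linear models \cite{brt,vdg}.
It covers, for instance, mixtures \cite{sbv} and corrupted covariates
\cite{lw}.  Chi \cite{chi} considered the extreme case where the
covariates are not observed at all, and asked whether regularized
regression still works.  Under a quadratic lower bound on the expected
loss, stochastic Lipschitz continuity gives a positive answer for the
global minimizer of the penalized likelihood.  Two matters were left
aside: how the error grows as the covariates become more deeply hidden,
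and whether a good estimator can be computed.  We show that the answer to
the first depends sharply on the second.

Our model is the two-letter case of the example in Section 5 of
\cite{chi}.  A hidden vector $\omega\in\{\pm1\}^n$ follows a known
baseline $\pi_0$, tilted by $\exp\{\sum_{t\le p}\theta_t\omega_t\}$, and
one observes independent copies of $Y\sim N(\omega,\sigma^2I)$.  We take
$\pi_0$ to be an Ising model of maximum degree $d\ge3$ whose parameters at
the $p$ tilted sites are bounded.  Without noise the problem is easy,
because the law of a spin given its neighbors is explicit \cite{besag}.
With noise, if $\vtheta$ has $S$ nonzero coordinates, a Lasso estimator
reaches any fixed accuracy with $O(\sigma^2S\ln(2p))$ observations.  Our
main result is that, unless $\NP=\RP$, polynomial time estimators must
replace the exponent 2 by
\begin{align} \label{eq:md}
  2m_d=\begin{cases}
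    d+1 & \text{if } d\equiv1\pmod 4,\\
    d+2 & \text{if $d$ is even},\\
    d+3 & \text{if } d\equiv3\pmod 4.
  \end{cases}
\end{align}
We give a polynomial time estimator that needs
$O(\sigma^{2m_d}S\ln(2p))$ observations.  For $\kappa<2m_d$ and any $C$,
we show that none succeeds with $n^C\sigma^\kappa$ observations for all
such baselines and all $\sigma$, even if $p=1$.  For fixed $\sigma$ the
two sample sizes differ by a constant factor, so the lower bound
necessarily concerns growing $\sigma$.  Any positive power of $n$ will do.

The closest algorithmic work is that of Goel, Kane and Klivans
\cite{gkk}, who adapted interaction screening \cite{vmlc} to learn Ising
models of bounded width from data with flipped or missing entries.  Their
sample size bound is exponential in the noise level, and they asked
whether this dependence can be improved.  The closest hardness results
are those of Montanari \cite{montanari} and of Bresler, Gamarnik and Shah
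\cite{bgs}.  They show that it is hard to recover the parameters from the
means of the sufficient statistics.  Their reductions do not allow the
estimator to see higher moments, and higher moments are known to help
\cite{jsvlm}.  In our model we find the exact order, $m_d$, at which they
begin to do so.  Gaps between statistical and polynomial time rates are
usually derived from average case conjectures \cite{br}.  Gaps based on
worst case assumptions have been obtained for sparse prediction \cite{zwj}
and for PAC learning \cite{bkst}.

Several devices in our proofs come from elsewhere.  That a moment of order
$m$ costs $\sigma^{2m}$ observations is familiar from multi-reference
alignment \cite{bnr}.  Hardness proofs that sample from an easy part of a
Markov random field appear in \cite{bmv,bbcsv}.  To hide a satisfying
assignment we use a variant of the private circuits of Ishai, Sahai and
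Wagner \cite{isw}, whose relation to noisy observation was studied in
\cite{ddf}.  To bound the interactions we replace spins by phases,
following Sly \cite{sly}.

Section \ref{sec:local} is concerned with one spin and its $d$ neighbors.
We give an estimating equation of degree $m_d$, about half the degree of
the usual ones.  We also show that a change of the parameter can be
concealed from all lower moments by reweighting the neighbors.  Section
\ref{sec:hidden} contains the upper bounds for the hidden variable model.
In Section \ref{sec:lower} we prove the lower bound, using a baseline that
performs the reweighting exactly when a given formula is satisfiable.

That baseline has large interactions away from the tilted site.  Section
\ref{sec:bounded} removes them.  For $d\ge5$, with all parameters bounded
by a large enough constant, the exponent is at least $2\lceil d/2\rceil$.
This matches \eqref{eq:md} when $d\equiv1\pmod4$; for other $d$ we leave a
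gap of 2.  The same section shows that, for large constant width and
unless $\NP=\RP$, the graph recovery problem of \cite{gkk} has no
algorithm that is polynomial jointly in the dimension, the noise level and
the inverse of the smallest interaction.  Auxiliary results are proved in
the Appendix.

\subsection{Notation}
For a vector $z$ and a set $U$ of indices, write $z^U=\prod_{t\in U}z_t$.
Every function on $\{\pm1\}^n$ is a unique linear combination of the
$z^U$, and its degree is the largest $|U|$ that occurs.  We call
$\mean\,\omega^U$ a moment of order $|U|$.  Distances between laws are in
total variation.  Unless stated otherwise, $C$ and $c$ are positive
constants that depend only on $d$ and on the bound $\beta$ introduced
below.

An Ising model is a law
\begin{align} \label{eq:ising}
  \pi_0(z)\propto\exp\Big\{\sum_{s<t}J_{st}z_sz_t+\sum_t h_tz_t\Big\},
  \qquad z\in\{\pm1\}^n,
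\end{align}
with interactions $J_{st}=J_{ts}$ and fields $h_t$.  Its graph joins $s$
and $t$ if $J_{st}\ne0$.  When a model is input to an algorithm, the
numbers $e^{J_{st}}$ and $e^{h_t}$ are rational and written in binary.
Real observations are read to polynomially many digits.  Algorithms may be
randomized.  Recall that $\NP=\RP$ if satisfiability of 3-CNF formulas can
be decided in polynomial time with error probability bounded away from
$1/2$.

\section{Estimating equations of low degree} \label{sec:local}
Let $d\ge3$, $x\in\{\pm1\}$, $\va\in\{\pm1\}^d$ and
$H(\va)=\sum_{j\le d}J_ja_j$.  For a positive function $w$ and
$v\in\mathbb R$, define the law
$$
P_{w,v}(x,\va)\propto w(\va)\,e^{x(v+H(\va))}.
$$
In an Ising model, a spin with field $v$ and its neighbors have a law of
this form.  The function $w$ summarizes the rest of the model and is in
general hard to compute.  We therefore ask which moments of $P_{w,v}$
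determine $v$ when $w$ is unknown.

Put $k=2\lfloor d/4\rfloor+1$.  Then $m_d=\max(k,\,d-k+1)$.  Write
$H=H_1+H_2$, where $H_1$ is the sum of the first $k$ terms.

\begin{theorem} \label{thm:equation}
  For $u\in\mathbb R$, the function
  $$
  F_u(x,\va)=x\left[e^{-2xH_1(\va)}+e^{-2x(u+H_2(\va))}\right]
  $$
  has degree at most $m_d$.  For any $w$ and $v$, under $P_{w,v}$,
  \begin{align} \label{eq:mean-F}
    \mean F_u=\sinh(v-u)\;
    \mean\left[\frac{2\cosh(u+H_2-H_1)}{\cosh(v+H)}\right].
  \end{align}
\end{theorem}

Thus $v$ is the only root of $u\mapsto\mean F_u$.  The next result shows
that the degree cannot be lowered.  Let $\cF_1$ be the space of functions
of $(x,\va)$ of degree at most $m_d-1$.  Let $\cF_2$ be the space of
functions which, for each fixed $x$, have degree at most
$\lceil d/2\rceil-1$ in $\va$.  The second space is needed in Section
\ref{sec:bounded}.

\begin{theorem} \label{thm:match}
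  Let $J_1=\dots=J_d=J>0$, with $e^J$ rational, and let $\cF$ be $\cF_1$
  or $\cF_2$.  There are $h\in\{0,J\}$, $\theta_*\in(0,J]$ with
  $e^{\theta_*}$ rational, and functions $w_0$, $w_1$ with positive
  integer values, such that
  \begin{align} \label{eq:match}
    \sum_{x,\va}F(x,\va)\left[w_1(\va)e^{x\theta_*}-w_0(\va)\right]
    e^{x(h+H(\va))}=0,\qquad\text{all } F\in\cF.
  \end{align}
  In particular, every $F\in\cF$ has the same mean under $P_{w_0,h}$ and
  $P_{w_1,h+\theta_*}$.
\end{theorem}

\subsection{Proofs}
\begin{proof}[Proof of Theorem \ref{thm:equation}]
  The first term of $F_u$ equals $x\cosh 2H_1-\sinh2H_1$.  The function
  $\cosh2H_1$ is even and depends on $k$ coordinates.  Since $k$ is odd,
  its degree is at most $k-1$.  So the first term has degree at most $k$.
  The second term depends on only $d-k+1$ variables.  Next,
  $$
  F_u=xe^{-x(u+H)}\cdot2\cosh(u+H_2-H_1),\qquad
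  \mean\big[xe^{-x(u+H)}\mid\va\big]=\frac{\sinh(v-u)}{\cosh(v+H)},
  $$
  and \eqref{eq:mean-F} follows.
\end{proof}

\begin{lemma} \label{lemma:zeros}
  Let $A$ and $B$ be real polynomials, not both zero, and let
  $\deg0=-1$.  For $J\neq0$, the function $e^{2Js}A(s)-B(s)$ has at most
  $\deg A+\deg B+1$ real zeros.
\end{lemma}
\begin{proof}
  The case $A=0$ is clear.  Otherwise, the derivative of order $\deg B+1$
  is $e^{2Js}$ times a polynomial of degree $\deg A$, and Rolle's theorem
  applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:match}]
  Write $g=h+H$ and $G_\phi(x,\va)=xe^{-xg(\va)}\phi(\va)$.  We first show
  that for some $h\in\{0,J\}$,
  \begin{align} \label{eq:no-identity}
    G_\phi\notin\cF\quad\text{whenever } \phi\ge0,\ \phi\not\equiv0.
  \end{align}
  Let $m=m_d-1$ if $\cF=\cF_1$ and $m=\lceil d/2\rceil-1$ if $\cF=\cF_2$.
  Suppose $\phi$ violates \eqref{eq:no-identity}.  By averaging over the
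  permutations of $\va$, we may assume it depends only on
  $s=\sum_ja_j$.  A symmetric function of degree at most $m$ is a
  polynomial in $s$ of degree at most $m$ \cite{mp}.  Hence
  $G_\phi(1,\va)=A(s)$ and $G_\phi(-1,\va)=-B(s)$ for nonzero polynomials
  $A$, $B$ of degree at most $m$, and
  \begin{align} \label{eq:AB}
    e^{2Js}A(s)=e^{-2h}B(s),\qquad s=-d,-d+2,\dots,d.
  \end{align}
  Moreover, $2G_\phi=(A-B)+x(A+B)$.  So if $\cF=\cF_1$, the coefficients
  of $s^m$ in $A$ and $B$ are opposite.  There are 3 cases.

  1) $\cF=\cF_2$, or $d\equiv1\pmod4$.  Then $2m+1\le d$, and the $d+1$
  zeros in \eqref{eq:AB} contradict Lemma \ref{lemma:zeros}.

  2) $\cF=\cF_1$ and $d=2m$.  Suppose \eqref{eq:no-identity} fails for
  both $h=0$ and $h=J$, with pairs $(A,B)$ and $(\tilde A,\tilde B)$.  By
  Lemma \ref{lemma:zeros}, all four polynomials have degree $m$.  Rescale
  the pairs so that $A$, $\tilde A$ have leading coefficient 1.  Then $B$,
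  $\tilde B$ have leading coefficient $-1$, and
  $$
  e^{2Js}(A-\tilde A)=B-e^{-2J}\tilde B
  $$
  at $2m+1$ points.  The right hand side has degree exactly $m$, while
  $\deg(A-\tilde A)\le m-1$.  This contradicts Lemma \ref{lemma:zeros}.

  3) $\cF=\cF_1$ and $d\equiv3\pmod4$.  Now $d=2m-1$ with $m$ even.  Take
  $h=0$.  Replacing $\phi(\va)$ by $\phi(-\va)$ turns $G_\phi(x,\va)$ into
  $-G_\phi(-x,-\va)\in\cF_1$, so we may assume $\phi$ is even.  Then
  $B(s)=A(-s)$.  As $m$ is even, the coefficients of $s^m$ in $A$ and $B$
  are equal as well as opposite, so they vanish.  Lemma \ref{lemma:zeros}
  then allows only $2m-1=d$ zeros in \eqref{eq:AB}.

  This proves \eqref{eq:no-identity}.  The compact convex set
  $\{G_\phi:\phi\ge0,\ \sum\phi=1\}$ can therefore be strictly separated
  from the subspace $\cF$.  Taking $\phi$ to be point masses, we get a
  function $\Delta(x,\va)$, orthogonal to $\cF$ under counting measure,
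  such that
  $$
  D_+(\va):=e^{-g(\va)}\Delta(1,\va)>D_-(\va):=e^{g(\va)}\Delta(-1,\va),
  \qquad\text{all }\va.
  $$
  Since $\cF^\perp$ is spanned by monomials, $\Delta$ can be taken
  rational.  Put
  $$
  w_1=\frac{D_+-D_-}{2\sinh\theta_*},\qquad
  w_0=\frac{e^{-\theta_*}D_+-e^{\theta_*}D_-}{2\sinh\theta_*}.
  $$
  For small $\theta_*>0$ with $e^{\theta_*}$ rational, both functions are
  positive and rational, and $(w_1e^{x\theta_*}-w_0)e^{xg}=\Delta$.
  Clearing denominators gives \eqref{eq:match}.  Finally, $1\in\cF$, so
  the two laws have the same normalizing constant.
\end{proof}

\section{Hidden variable model} \label{sec:hidden}
Let $\pi_0$ be a known Ising model \eqref{eq:ising} and let $p\le n$.  For
$\vf u\in\mathbb R^p$, define
$$
\pi(z\mid\vf u)=\frac{\pi_0(z)}{Z(\vf u)}
\exp\Big\{\sum_{t\le p}u_tz_t\Big\},
$$
where $Z(\vf u)$ normalizes.  Suppose $\omega_1,\dots,\omega_N$ are
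i.i.d.\ with law $\pi(\cdot\mid\vtheta)$ and are hidden.  We observe
$Y_i=\omega_i+\sigma\xi_i$, where $\sigma\ge1$ and the $\xi_i$ are i.i.d.\
$N(0,I_n)$, independent of the $\omega_i$.  Let $S$ be the number of
nonzero coordinates of $\vtheta$.

\begin{assumption} \label{a:local}
  The graph of $\pi_0$ has maximum degree at most $d$.  For $t\le p$ and
  $s\le n$, the numbers $|\theta_t|$, $|h_t|$ and $|J_{st}|$ are at most
  $\beta$.
\end{assumption}

As a benchmark we use a Lasso estimator that is simpler than the penalized
marginal likelihood of \cite{chi}.  Its loss is the complete data
likelihood with the hidden sample mean replaced by
$\bar Y=N^{-1}\sum_iY_i$:
\begin{align} \label{eq:lasso}
  \widehat\vtheta=\mathop{\arg\min}_{\vf u\in[-\beta,\beta]^p}
  \Big\{\ln Z(\vf u)-\sum_{t\le p}\bar Y_tu_t+\lambda\|\vf u\|_1\Big\}.
\end{align}
The following bound comes from the standard argument
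(cf.\ \cite{brt,chi}).

\begin{prop} \label{prop:lasso}
  Let $q\in(0,1)$ and $\lambda=4\sigma\sqrt{\ln(2p/q)/N}$.  Under
  Assumption \ref{a:local}, w.p.\ at least $1-q$,
  $$
  \|\widehat\vtheta-\vtheta\|_2\le C\sigma\sqrt{S\ln(2p/q)/N}.
  $$
\end{prop}

The problem \eqref{eq:lasso} is convex, but it involves $Z(\vf u)$.  The
next estimator does not.

\begin{theorem} \label{thm:upper}
  Let $d\ge3$ and $q\in(0,1)$.  There is a polynomial time estimator
  $\tilde\vtheta$ such that under Assumption \ref{a:local}, w.p.\ at least
  $1-q$,
  \begin{align} \label{eq:upper}
    \|\tilde\vtheta-\vtheta\|_\infty\le C\sigma^{m_d}\sqrt{\ln(2p/q)/N}.
  \end{align}
\end{theorem}

Set to 0 each coordinate of $\tilde\vtheta$ whose absolute value does not
exceed the right hand side of \eqref{eq:upper}.  On the same event, the
$\ell_2$ error is then at most $2C\sigma^{m_d}\sqrt{S\ln(2p/q)/N}$.

\begin{example}\rm
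  Let $d=5$.  The interaction screening equation $xe^{-x(u+H)}$ of
  \cite{vmlc,gkk} generally has degree 6, and the pseudo-likelihood score
  $x-\tanh(u+H)$ generally has degree 5.  Their multilinear unbiased
  estimates have variances of order $\sigma^{12}$ and $\sigma^{10}$.  The
  function $F_u$ has degree 3, which gives $\sigma^6$.  Theorems
  \ref{thm:lower} and \ref{thm:bounded} show that, unless $\NP=\RP$, the
  exponent 6 cannot be improved in polynomial time.
\end{example}

\subsection{Proof of Theorem \ref{thm:upper}}
We may assume $N\ge C\ln(2p/q)$, as otherwise $\tilde\vtheta=\vf0$ will
do.  For any $U$,
$$
\mean\,Y_i^U=\mean\,\omega_i^U,\qquad \mean\,(Y_i^U)^2=(1+\sigma^2)^{|U|}.
$$
Consider the sets $U$ with $|U|\le m_d$ that are contained in the set
formed by some $t\le p$ and its neighbors.  There are at most $2^{d+1}p$
of them.  By the median of means bound (\cite{lm}, Theorem 2) and the
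union bound, w.p.\ at least $1-q$ all the corresponding moments are
estimated with error at most
$\varepsilon=C\sigma^{m_d}\sqrt{\ln(2p/q)/N}$.

Fix $t\le p$.  Apply Theorem \ref{thm:equation} with $x$ the spin at $t$,
$\va$ its neighbors and $v=h_t+\theta_t$.  If $t$ has fewer than $d$
neighbors, add independent dummy spins with $J_j=0$; they do not appear in
$F_u$.  For $|u|\le2\beta$, the coefficients of $F_u$ are bounded by $C$,
and \eqref{eq:mean-F} gives
$$
c|u-v|\le|\mean F_u|\le C|u-v|.
$$
Let $\widehat F_u$ be obtained from $F_u$ by replacing each monomial by
its estimated mean.  Then $|\widehat F_u-\mean F_u|\le C\varepsilon$ for
all such $u$.  Let $\tilde v$ minimize $|\widehat F_u|$, computed to
accuracy $1/N$, over a grid of mesh at most $1/N$ in $[-2\beta,2\beta]$.
Comparison with the grid point nearest to $v$ gives
$c|\tilde v-v|\le C(\varepsilon+1/N)$.  Thus
$\tilde\theta_t=\tilde v-h_t$ satisfies \eqref{eq:upper}. \qed

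\section{Computational lower bound} \label{sec:lower}

\begin{theorem} \label{thm:lower}
  Let $d\ge3$ and $\beta>0$.  There is $\theta_*\in(0,\beta]$ with the
  following property.  Fix rational numbers $\gamma>0$ and
  $0<\kappa<2m_d$, and let $\sigma=\lceil n^\gamma\rceil$ and
  $N=\lceil\sigma^\kappa\rceil$.  Suppose a polynomial time estimator,
  given $\pi_0$, $\sigma$ and $Y_1,\dots,Y_N$, satisfies
  $$
  \prob\{|\widehat\theta-\theta|<\theta_*/2\}\ge2/3
  $$
  for all large $n$, all baselines that satisfy Assumption \ref{a:local}
  with $p=1$, and both $\theta\in\{0,\theta_*\}$.  Then $\NP=\RP$.
\end{theorem}

The conclusion also applies to an estimator that uses $n^{C}\sigma^\kappa$
observations for all $n$ and $\sigma$, whatever the constant $C$.  Indeed,
one can choose $\gamma$ so large that $\kappa+C/\gamma<2m_d$.  Together
with Theorem \ref{thm:upper}, this identifies \eqref{eq:md} as the optimal
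exponent.

\subsection{Preliminaries}
Let $\psi$ denote a 3-CNF formula and $\ell$ its length.  Suppose that to
each $\psi$ is attached a law $\pi_\psi$ on $\{\pm1\}^{n_0}$, where
$n_0\ge\ell$ is bounded by a polynomial in $\ell$ and computable in
polynomial time.  We call the family \emph{$m$-locally computable} if for
each set $U$ of at most $m$ sites there is a law $\mu_U$ such that
\begin{itemize}
\item[1)] $\mu_U$ is within $O(2^{-\ell})$ of the marginal of $\pi_\psi$
  on $U$, uniformly in $U$;
\item[2)] $\mu_U$ can be computed from $\psi$ and $U$ to accuracy $\delta$
  in time polynomial in $\ell$ and $1/\delta$.
\end{itemize}
The parameters of $\pi_\psi$ need not be computable.  Nevertheless, noisy
data from $\pi_\psi$ can be simulated.

\begin{lemma} \label{lemma:noise}
  Let $\pi_\psi$ be $m$-locally computable and $0<\kappa<2m+2$.  There is
  a constant $K_0$ for which the following holds.  Let
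  $\sigma\ge n_0^{K_0}$ be an integer bounded by a polynomial in $\ell$,
  and let $N\le2\sigma^\kappa$.  Then one can generate, in time polynomial
  in $\ell$, data whose law is within $o(1)$ of that of $N$ independent
  observations $\omega_i+\sigma\xi_i$ with $\omega_i\sim\pi_\psi$, as
  $\ell\to\infty$.
\end{lemma}

The proof is in the Appendix.  The main work is the following result.

\begin{prop} \label{prop:local}
  Let $d\ge3$ and $\beta>0$.  There are $\theta_*\in(0,\beta]$ and a
  polynomial time map from formulas $\psi$ to baselines that satisfy
  Assumption \ref{a:local} with $p=1$, such that the laws
  $\pi_\psi=\pi(\cdot\mid\theta_\psi)$ are $(m_d-1)$-locally computable,
  where $\theta_\psi=\theta_*\mathbf1\{\psi\text{ is satisfiable}\}$.
\end{prop}

In particular, it is NP-hard to estimate $\theta$ to within $\theta_*/3$
from all moments of order less than $m_d$, given to any prescribed inverse
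polynomial accuracy.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
  Given $\psi$, build the baseline of Proposition \ref{prop:local}.  Add
  isolated sites with zero field until there are
  $n=n_0^{\lceil K_0/\gamma\rceil}$ sites.  Observations at the new sites
  can be generated directly, and those at the old sites by Lemma
  \ref{lemma:noise} with $m=m_d-1$.  Run the estimator, and declare $\psi$
  satisfiable if $\widehat\theta>\theta_*/2$.  This takes polynomial time
  and is correct w.p.\ at least $2/3-o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}} \label{ss:construction}
Let $m=m_d-1$.  Fix $0<J\le\beta$ with $e^J$ rational, and take $h$,
$\theta_*$, $w_0$, $w_1$ from Theorem \ref{thm:match} with $\cF=\cF_1$.
These do not depend on $\psi$.  We identify the spin values $-1,1$ with
the bits $0,1$ when convenient.  There are 4 steps.

\paragraph{\it Step 1.}  We first realize the weights as numbers of
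solutions.  Consider tuples $(\va',b_0,\vf y,\vf v,r)$.  Here $\va'$ has
$d$ bits, $b_0$ is a bit, $\vf y$ is an assignment for $\psi$, $\vf v$ has
$\ell$ bits, and $r\ge0$ is an integer with a fixed, sufficiently large
number of binary digits.  Accept the tuple if either
\begin{gather*}
  b_0=0,\quad \vf y=\vf0,\quad \vf v=\vf0,\quad r<w_0(\va'),
  \qquad\text{or}\\
  b_0=1,\quad \vf y\text{ satisfies }\psi,\quad r<w_1(\va').
\end{gather*}
Acceptance is decided by a polynomial size circuit of NAND gates.
Introduce a variable for each gate.  This gives a system of equations over
$\mathbb F_2$, one of the form $\zeta_1\zeta_2+\zeta_3+1=0$ for each gate
and one of the form $\zeta+1=0$ for the output.  Call all the variables so
far secret, and denote them by $\vf\zeta$.  Add public variables
$a_1,\dots,a_d$ and the equations $a_j+a_j'=0$.  If $\psi$ has $\#\psi$
satisfying assignments, the number of solutions with a given $\va$ is
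\begin{align} \label{eq:count}
  w_\psi(\va)=w_0(\va)+2^\ell\,\#\psi\;w_1(\va).
\end{align}

\paragraph{\it Step 2.}  We next hide the secret variables.  Replace each
of them by the sum of $4m+1$ new bits, called its shares.  On expanding,
each equation becomes $\tau_1+\dots+\tau_K=0$ with $2m<K\le C$.  Each term
$\tau_j$ is a constant, a public variable, a share or a product of two
shares.  For this equation introduce bits $e_{jl}=e_{lj}$, $j\ne l$, and
replace it by
\begin{align} \label{eq:flow}
  \tau_j=\sum_{l\ne j}e_{jl},\qquad j\le K.
\end{align}
The linear map $\vf e\mapsto(\sum_{l\neq j}e_{jl})_{j\le K}$ is onto the
vectors with sum 0.  Hence \eqref{eq:flow} is solvable exactly when the
original equation holds, and then has a fixed number of solutions.  The
new system therefore has $w_\psi(\va)$ solutions with a given $\va$, up to
a factor that does not depend on $\va$.

Define one \emph{cell} for each share, whose content is that share.
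Define also one cell for each term $\tau_j$ of each equation, whose
content is the variables in $\tau_j$ and the $e_{jl}$, $l\ne j$.  Each
public variable occurs in exactly one cell, which we call public.

Draw a solution uniformly among those with given $\va$ and $\vf\zeta$, and
select at most $2m$ cells.  We claim that their contents have the
following law.
\begin{itemize}
\item[(L)] The shares that occur are independent fair bits.  Given these,
  the $e_{jl}$ that occur are uniform subject to those equations
  \eqref{eq:flow} that belong to the selected cells.
\end{itemize}
The first statement holds because at most $4m$ shares occur.  Given all
the shares, the vectors $\vf e$ of different equations are independent.
Fix one equation and let $I$ be the set of its selected terms, so that
$I^c\ne\emptyset$.  Assign the $e_{jl}$ with an index in $I$ in any way
that satisfies \eqref{eq:flow} for $j\in I$.  What remains is a system of
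the form \eqref{eq:flow} on $I^c$ whose left hand sides have sum 0.  Its
number of solutions does not depend on the assignment.  This proves (L).

The law in (L) does not involve $\vf\zeta$, so it is also the law given
$\va$ alone.  It involves only those $a_j$ whose cells are selected.
Cells have bounded size, so the law can be computed by enumeration.

\paragraph{\it Step 3.}  We now turn solutions into ground states,
treating bits as the integers 0 and 1.  Give each cell its own copy of its
content.  Give each term cell also a circuit of AND and NOT gates that
checks its equation \eqref{eq:flow}.  Represent each copy and each gate
output by a path of sites, with one site for each use made of it.  Impose
the following charges.
\begin{itemize}
\item An equality edge is charged $(b-b')^2$.  All edges of the paths are
  equality edges.  Equality edges also join the two copies of each
  $e_{jl}$, and join each copy of a share in a term cell to the cell of
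  that share.
\item A NOT gate is an edge between two paths, charged $(1-b-b')^2$.
\item An AND gate is a triangle of new sites, charged
  $b_1b_2-2b_1b_3-2b_2b_3+3b_3$.  This is 0 if $b_3=b_1b_2$ and at least 1
  otherwise.  Each of the three sites is joined to its path by an equality
  edge.
\item The output $b$ of each check is charged $1-b$.
\end{itemize}
Let $V$ be the set of sites and $\cE(\vf b)$ the total charge.  The size
of $V$ is polynomial in $\ell$ and at least $\ell$.  The function $\cE$ is
quadratic with nonnegative integer values, and its zeros correspond
one-to-one to the solutions in Step 2.  At a zero, each spin is a function
of the content of its cell.  No edge joins two different public cells,
since these belong to different equations.

Add a root site with spin $x$.  For each $j\le d$, join it to a site
reserved for this use on the path of $a_j$, and denote the spin there by
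$a_j$.  The root has degree $d$ and all other sites have degree at most 3.
Define
\begin{align} \label{eq:baseline}
  \pi_0(x,\vf b)\propto16^{-(|V|+\ell)\cE(\vf b)}\,e^{x(h+H(\va))},
\end{align}
and let the root be the tilted site.  In the spin variables $4\cE$ has
integer coefficients.  So $\pi_0$ can be written down in polynomial time,
and it satisfies Assumption \ref{a:local}.

\paragraph{\it Step 4.}  The function $\cE$ has at least one zero and
there are $2^{|V|}$ values of $\vf b$.  Hence
$\pi_\psi\{\cE>0\}=O(2^{-\ell})$.  Given $\cE=0$, the pair $(x,\va)$ has
law $P_{w_\psi,h+\theta_\psi}$, and given also $(x,\va)$, the solution is
uniform.  By \eqref{eq:count}, this law equals $P_{w_0,h}$ if $\psi$ is
unsatisfiable, and is within $O(2^{-\ell})$ of $P_{w_1,h+\theta_*}$
otherwise.

Let $|U|\le m$ and fix a pattern of spins on $U$.  By (L), its probability
given $\cE=0$ and $(x,\va)$ is an explicitly computable function
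$F(x,\va)$.  Each site of $U$ brings in at most one coordinate of
$(x,\va)$.  So $F$ has degree at most $m$, that is, $F\in\cF_1$.  By
Theorem \ref{thm:match}, $F$ has the same mean under $P_{w_0,h}$ and
$P_{w_1,h+\theta_*}$.  Define $\mu_U$ by giving the pattern this common
mean.  Then $\mu_U$ is computed without knowing whether $\psi$ is
satisfiable, and in both cases it is within $O(2^{-\ell})$ of the marginal
of $\pi_\psi$. \qed

\section{Models with bounded interactions} \label{sec:bounded}
The interactions in \eqref{eq:baseline} grow with $\ell$.  We next show
that a gap of nearly the same size remains when they are bounded.

\begin{assumption} \label{a:bounded}
  Assumption \ref{a:local} holds, and $|J_{st}|\le\beta$, $|h_t|\le\beta$
  for all $s,t\le n$.
\end{assumption}

\begin{theorem} \label{thm:bounded}
  There is a universal constant $\beta_0$ such that for $d\ge5$ and
  $\beta\ge\beta_0$, Theorem \ref{thm:lower} holds with Assumption
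  \ref{a:bounded} in place of Assumption \ref{a:local} and with
  $2\lceil d/2\rceil$ in place of $2m_d$.
\end{theorem}

For $d\equiv1\pmod4$ the bound again matches Theorem \ref{thm:upper}.

Now let the whole model \eqref{eq:ising} be unknown.  Its width is
$\max_t(|h_t|+\sum_s|J_{st}|)$.  Denote by $\mathcal I(n,\lambda_0,\eta)$
the class of models on $n$ sites of width at most $\lambda_0$ in which
every nonzero $|J_{st}|$ is at least $\eta$.  Besides Gaussian noise,
consider two other kinds of noise of level $\sigma$, each acting
independently on the spins.  With \emph{flips}, a spin is reversed w.p.\
$(1-1/\sigma)/2$.  With \emph{erasures}, it is missing w.p.\ $1-1/\sigma$.

\begin{prop} \label{prop:graph}
  For each of the three kinds of noise, the graph of a model in
  $\mathcal I(n,\lambda_0,\eta)$ can be recovered w.p.\ at least $2/3$
  from $Cn^2\sigma^4\eta^{-4}\ln(2n)$ observations, where $C$ depends only
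  on $\lambda_0$.
\end{prop}

\begin{theorem} \label{thm:graph}
  Let $\lambda_0\ge4\beta_0+1$ and fix one of the three kinds of noise.
  Suppose there are a constant $C_0$, a function $f$ and an algorithm
  that, given $n$, $\eta$, $\sigma$ and access to independent noisy
  observations, recovers the graph of every model in
  $\mathcal I(n,\lambda_0,\eta)$ w.p.\ at least $2/3$ in time
  $f(\eta)(n\sigma)^{C_0}$.  Then $\NP=\RP$.
\end{theorem}

For flips and erasures of a fixed level, the algorithm of \cite{gkk} is
polynomial in $n$ and $1/\eta$.  By Theorem \ref{thm:graph}, unless
$\NP=\RP$, no algorithm is polynomial in the level as well.

\subsection{Proof of Theorem \ref{thm:bounded}}
Each spin of \eqref{eq:baseline} will be replaced by the phase of a
ferromagnet.  The errors must be smaller than any inverse polynomial in
the size of the ferromagnet, so we use large two-dimensional tori.
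Consider the nearest neighbor Ising model with interaction $\beta_0$ and
no field.  Let $\nu_L$ be its law on $(\mathbb Z/L\mathbb Z)^2$, and
$\nu^+_\Lambda$ its law on a finite $\Lambda\subset\mathbb Z^2$ with plus
boundary condition.  Let $\nu^\pm$ be the plus and minus states on
$\mathbb Z^2$.  For large $\beta_0$, the mean of a spin under $\nu^+$ is
\cite{yang,bgjs}
\begin{align} \label{eq:rho}
  \rho=\big(1-\sinh^{-4}(2\beta_0)\big)^{1/8}.
\end{align}
Distances between sites are in the $\ell_\infty$ norm.  The next lemma
collects standard low temperature facts; a proof is in the Appendix.

\begin{lemma} \label{lemma:phases}
  There is $\beta_0\ge1$, with $e^{\beta_0}$ rational and $\rho\ge1/2$,
  such that for finite $U\subset\mathbb Z^2$ and integers $r\ge1$ the
  following hold, with $C$ universal.
  \begin{itemize}
  \item[1)] If $\Lambda$ is the set of sites within distance $r$ of $U$,
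    the marginals of $\nu^+$ and $\nu^+_\Lambda$ on $U$ are within
    $C|U|e^{-r}$.
  \item[2)] If $U\subset[r+1,L-r]^2$, the marginals of $\nu_L$ and
    $(\nu^++\nu^-)/2$ on $U$ are within $C2^{|U|}Le^{-r}$.
  \end{itemize}
\end{lemma}

Let $m=\lceil d/2\rceil-1$.  By the proof of Theorem \ref{thm:lower}, it
suffices to prove the analogue of Proposition \ref{prop:local} for
Assumption \ref{a:bounded} and $m$-local computability.

\paragraph{\it Step 1.}  Fix $0<J\le1/(10d)$ with $e^J$ rational, and
apply Theorem \ref{thm:match} with $\cF=\cF_2$.  Carry out Steps 1--3 of
Section \ref{ss:construction} with these weights and the present $m$.
Call \eqref{eq:baseline}, tilted by $\theta_\psi$, the outer model.  Let
$J_{uv}$ and $h_v$, $u,v\in V$, be its parameters away from the root.
There is an integer $M=O(|V|+\ell)$ such that all of them are at most
$M/10$ in absolute value and each nonzero $|J_{uv}|$ is at least $cM$.

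Let $T=4M+1$ and $L=10R(T+m+1)$, with $R\ge2$ to be chosen.  Replace each
$v\in V$ by a torus of side $L$ with interaction $\beta_0$.  In it mark
$T$ sites, called terminals, at mutual distance at least $10R$.  Keep the
root and its field.  Add the following terms to the exponent.  We call
them links, and use each terminal in at most one link.
\begin{itemize}
\item For each edge $uv$ within $V$, add $M$ interactions between
  terminals of $u$ and of $v$, of size $J^*_{uv}$, where
  $\rho^2\tanh J^*_{uv}=\tanh(J_{uv}/M)$.
\item For each $v\in V$, add fields $h_v^*$ at $M$ terminals of $v$, where
  $\rho\tanh h_v^*=\tanh(h_v/M)$.
\item For each neighbor $v$ of the root, add one interaction $J^*$ between
  the root and a terminal of $v$, where $\rho\tanh J^*=\tanh J$.
\end{itemize}
All links have size less than $1/2$.  Sites in the tori have degree at
most 5, so Assumption \ref{a:bounded} holds.  For now we use the exact
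values of the links.

\paragraph{\it Step 2.}  The tilted law is obtained from independent
copies of $\nu_L$ and a fair sign $x$ by reweighting.  The weight depends
only on $x$ and the terminals.  It lies between $e^{-\Xi}$ and $e^{\Xi}$,
where $\Xi=T|V|+1$ does not depend on $R$.

Fix a set $U$ of at most $m$ sites.  In each torus, the terminals and the
sites of $U$ make up at most $T+m$ points.  After a translation they lie
in $[R+1,L-R]^2$, and we regard them as points of $\mathbb Z^2$.  Call a
terminal near if it is within $3R$ of a site of $U$, and far otherwise.
Each site of $U$ has at most one near terminal.

Introduce independent fair signs $b_v$, $v\in V$.  Given $\vf b$, let the
tori be independent, with the following law in torus $v$.  The sites of
$U$ and the near terminals have their joint law under $\nu^{b_v}$.  The
far terminals are independent of these and of each other, with mean
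$\rho b_v$.  Call this the ideal law.  Under $\nu^+_\Lambda$, different
connected components of $\Lambda$ are independent.  So by Lemma
\ref{lemma:phases} with $r=R$, before reweighting, the true and ideal laws
of the spins at $U$ and at the terminals are within
$$
\varepsilon=C|V|\,2^{T+m}Le^{-R}.
$$
After reweighting they are within $2e^{2\Xi}\varepsilon$.  Choose $R$,
polynomial in $\ell$, so that this is at most $2^{-\ell}$.

\paragraph{\it Step 3.}  It remains to examine the reweighted ideal law.
Call a link active if it contains a near terminal.  There are at most $m$
active links.  Let $G$ be the product of their exponential factors, so
that $e^{-m}\le G\le e^m$.  Given $(x,\vf b)$, the factors of the other
links are independent of each other, of $G$ and of the spins at $U$.  For
a link between $u$ and $v$, the mean of the factor is
$$
\cosh J^*_{uv}\,\big(1+\rho^2b_ub_v\tanh J^*_{uv}\big)
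\propto e^{J_{uv}b_ub_v/M}.
$$
Likewise, the two other kinds of links give constants times
$e^{h_vb_v/M}$ and $e^{Jxb_v}$.  By part 1) of Lemma \ref{lemma:phases},
the near terminals are independent up to an error $O(e^{-R})$.  Hence
$\mean[G\mid x,\vf b]$ is the product of the same expressions over the
active links, times $1+O(e^{-R})$.  After reweighting, $(x,\vf b)$
therefore has the law of the outer model up to $O(2^{-\ell})$.  Given
$(x,\vf b)$, a pattern $z$ on $U$ has probability
\begin{align} \label{eq:kernel}
  \frac{\mean[G\,\mathbf1\{\omega_t=z_t,\ t\in U\}\mid x,\vf b]}
  {\mean[G\mid x,\vf b]},
\end{align}
where the means are under the ideal law.

The ratio \eqref{eq:kernel} depends on $x$, and on $b_v$ only if torus $v$
contains a site of $U$ or an end of an active link.  Thus each site of $U$
brings in at most two spins $b_v$, and if two, they are adjacent.  These
spins lie in at most $2m$ cells.  At most $m$ of the cells are public,
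because no edge joins two public cells.  Average \eqref{eq:kernel}
according to (L).  The result is a function of $x$ and at most $m$
coordinates of $\va$, so it belongs to $\cF_2$.  Define $\mu_U(z)$ as its
mean under $P_{w_0,h}$.  As in Step 4 of Section \ref{ss:construction},
$\mu_U$ is within $O(2^{-\ell})$ of the true marginal, whether or not
$\psi$ is satisfiable.

To compute \eqref{eq:kernel} to accuracy $\delta$, we need marginals of
$\nu^+$ on at most $2m$ sites.  Use part 1) of Lemma \ref{lemma:phases}
with $r=O(\ln(2/\delta))$.  Each component of $\Lambda$ fits in a square
of side $O(mr)$.  Summing over the spins row by row then takes time
$2^{O(mr)}$, which is polynomial in $1/\delta$.  Finally, by
\eqref{eq:rho}, the exponentials of the links can be computed to
polynomially many digits.  Rounding them to enough digits changes the law
by $O(2^{-\ell})$ and gives a baseline that can be written down in
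polynomial time. \qed

\subsection{Proof of Theorem \ref{thm:graph}}
We may assume $C_0\ge1$.  Let $\kappa=2C_0+1$, and choose $d$ so that
$m=\lceil d/2\rceil-1\ge\kappa$.  We first replace the concealed field by
a concealed edge.  Take $J$, $h$, $\theta_*$, $w_0$, $w_1$ as in the last
proof and let $g=h+H$.  Write $\equiv$ for equality of all inner products
with $\cF_2$.  That space is closed under multiplication by functions of
$x$, so \eqref{eq:match} gives $w_1e^{xg}\equiv e^{-x\theta_*}w_0e^{xg}$.
Hence
$$
\bar w=\frac{w_0\cosh\theta_*-w_1}{\sinh\theta_*}
\qquad\text{satisfies}\qquad \bar we^{xg}\equiv x\,w_0e^{xg}.
$$
Take a second copy $(\tilde x,\tilde\va)$ of the variables, and put
$$
W_0=w_0(\va)w_0(\tilde\va),\qquad
W_1=W_0\cosh\eta_*-\bar w(\va)\bar w(\tilde\va)\sinh\eta_*.
$$
For small $\eta_*\in(0,J]$ with $e^{\eta_*}$ rational, $W_1$ is positive
and rational.  Since
$e^{-\eta_*x\tilde x}=\cosh\eta_*-x\tilde x\sinh\eta_*$, the function
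$$
\big(W_1e^{\eta_*x\tilde x}-W_0\big)\,e^{xg(\va)+\tilde xg(\tilde\va)}
$$
is orthogonal to $\cF_2\otimes\cF_2$.  This space contains every function
of $x$, $\tilde x$ and at most $m$ coordinates of $(\va,\tilde\va)$.

Clear denominators and repeat the construction for Theorem
\ref{thm:bounded}, with two roots, $2d$ public variables and the weights
$W_0$, $W_1$.  In place of the tilt, let $\pi_\psi$ have an interaction
$\eta_*$ between the roots if $\psi$ is satisfiable, and none otherwise.
The same proof, with $(x,\tilde x)$ in place of $x$, shows that $\pi_\psi$
is $m$-locally computable.  The sum that defines the width is at most
$4\beta_0+1$ at a site of a torus, and at most $dJ^*+2J\le1$ at a root.
All nonzero interactions have size at least some $\eta=\eta(d)>0$.  So
$\pi_\psi\in\mathcal I(n_0,\lambda_0,\eta)$, and its graph shows whether
$\psi$ is satisfiable.

Let $n=n_0$ and $\sigma=n_0^K$, where $K$ is a large fixed integer.  For
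large $\ell$, the algorithm reads at most $N=\lceil\sigma^\kappa\rceil$
observations.  For Gaussian noise these can be simulated by Lemma
\ref{lemma:noise}.  Its proof applies to flips as well, with
$\alpha_t=1/\sigma$.  For erasures, the probability that some observation
retains more than $m$ spins is at most $N(n_0/\sigma)^{m+1}=o(1)$.  Apart
from this event, draw the retained set $U$, and then draw the spins from
$\mu_U$, computed to accuracy $1/(N\ell)$.  In each case the total error
is $o(1)$, and the algorithm decides satisfiability in polynomial time.
\qed

\section*{Appendix: proofs of auxiliary results}

\begin{proof}[Proof of Proposition \ref{prop:lasso}]
  Let $\vf u\in[-\beta,\beta]^p$ and $\vf v\in\mathbb R^p$.  The graph can
  be colored with $d+1$ colors, so there is an independent set
  $I\subset\{1,\dots,p\}$ with
  $\sum_{t\in I}v_t^2\ge\|\vf v\|_2^2/(d+1)$.  Under
  $\pi(\cdot\mid\vf u)$, given the spins outside $I$, those in $I$ are
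  independent with variance at least $\cosh^{-2}((d+2)\beta)$.  Hence
  $$
  \vf v^\top\nabla^2\ln Z(\vf u)\,\vf v
  =\var\Big(\sum_{t\le p}v_t\omega_t\Big)\ge2c\|\vf v\|_2^2.
  $$
  Each $Y_{it}$, $t\le p$, has mean $\partial_t\ln Z(\vtheta)$ and is
  subgaussian with variance proxy $1+\sigma^2\le2\sigma^2$.  So w.p.\ at
  least $1-q$, $|\bar Y_t-\partial_t\ln Z(\vtheta)|\le\lambda/2$ for all
  $t\le p$.  On this event, with $\vf v=\widehat\vtheta-\vtheta$,
  $$
  c\|\vf v\|_2^2\le\frac\lambda2\|\vf v\|_1
  +\lambda\big(\|\vtheta\|_1-\|\widehat\vtheta\|_1\big)
  \le\frac{3\lambda}2\sum_{t:\,\theta_t\ne0}|v_t|
  \le\frac{3\lambda}2\sqrt S\,\|\vf v\|_2,
  $$
  which gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:noise}]
  Consider one observation $Y$.  The magnitudes $|Y_t|$ are i.i.d.\ with
  the law of $|1+\sigma\xi|$, $\xi\sim N(0,1)$, and are independent of
  $\omega$.  They can therefore be generated directly.  Given them and
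  $\omega$, the signs of the $Y_t$ are independent with means
  $\alpha_t\omega_t$, where $\alpha_t=\tanh(|Y_t|/\sigma^2)$.  Given the
  magnitudes alone, the vector of signs thus has density
  $$
  f(z)=\sum_U\alpha^U\,(\mean\,\omega^U)\,z^U
  $$
  with respect to the uniform law.  Since $N$ is polynomial in $\ell$ and
  $n_0\ge\ell$, w.p.\ $1-o(1)$ all the $\alpha_t$ in all $N$ observations
  are at most $n_0/\sigma$.  We may restrict attention to this event.

  Let $K_0=(4m+5)/(2m+2-\kappa)>2$ and $\tau=n_0^2/\sigma$.  For large
  $\ell$ we have $\tau\le1/4$, and $\sum_{|U|=j}\alpha^U\le\tau^j$.  Since
  $1/\tau$ is polynomially bounded, local computability provides numbers
  $M_U\in[-1,1]$ with $|M_U-\mean\,\omega^U|\le\tau^{m+1}$ for
  $1\le|U|\le m$.  Put
  $$
  \tilde f(z)=1+\sum_{1\le|U|\le m}\alpha^UM_Uz^U.
  $$
  Then $|\tilde f-1|\le1/3$, so $\tilde f$ is a density that can be
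  sampled by rejection.  Also $|f-\tilde f|\le2\tau^{m+1}$.  The
  Kullback--Leibler divergence of $f$ from $\tilde f$ is at most their
  $\chi^2$ divergence, which is at most $6\tau^{2m+2}$.  For $N$
  observations it is at most
  $$
  6N\tau^{2m+2}\le12\,n_0^{4m+4}\sigma^{\kappa-2m-2}\le12/n_0.
  $$
  Pinsker's inequality finishes the proof.  Working with polynomially many
  digits and rejection steps adds an exponentially small error.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
  For flips and erasures, code a missing spin as 0 and multiply the data
  by $\sigma$.  In all three cases the $Y_t$ are then independent given
  $\omega$, with means $\omega_t$ and second moments at most $2\sigma^2$.
  By medians of means, w.p.\ at least $2/3$ all moments of order 1 and 2
  are estimated to within $\varepsilon=C\sigma^2\sqrt{\ln(2n)/N}$.  Choose
  any model of width at most $\lambda_0$ whose moments are within
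  $\varepsilon$ of the estimates.  Let $F(z)=\sum_Uv_Uz^U$ be its exponent
  minus that of the true model.  Along the segment between the two
  parameter vectors,
  $$
  \int_0^1\var_r(F)\,dr=\mean_1F-\mean_0F
  \le2\varepsilon\|\vf v\|_1\le4\varepsilon n\lambda_0.
  $$
  Each model on the segment has width at most $\lambda_0$.  So, given all
  the spins except those at $s$ and $t$, each of the four remaining
  patterns has probability at least $c$.  Hence
  $\var_r(F)\ge cv_{\{s,t\}}^2$, with constants depending only on
  $\lambda_0$.  For the stated $N$, every interaction is thus estimated
  with error less than $\eta/2$, and thresholding recovers the graph.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:phases}]
  We use the random-cluster representation with edge parameter
  $1-e^{-2\beta_0}$, together with its comparison and domain Markov
  properties (\cite{grimmett}, Chapters 1, 3 and 4).  Under any boundary
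  condition, the closed edges are dominated by independent percolation
  with parameter $\varepsilon=2e^{-2\beta_0}$.  So the probability that a
  given dual vertex starts a self-avoiding dual path across $j$ closed
  edges is at most $(4\varepsilon)^j$.  We take $\beta_0$ large.

  1) Let $B_r=[-r,r]^2$.  In the infinite volume wired measure, w.p.\ at
  least $1-Ce^{-r}$, no such dual path crosses $B_r\setminus B_{r/2}$ and
  no dual circuit surrounds $B_{r/2}$.  In that case the outermost open
  circuit $\Gamma$ in $B_r$ around the origin exists and is connected to
  infinity.  Given $\Gamma$ and the edges outside it, the edges inside
  have the wired law.  The origin is then connected to $\Gamma$ with
  probability
  $\nu^+_{\mathrm{int}\,\Gamma}(\omega_0)\ge\nu^+_{B_r}(\omega_0)$.  Since
  $\rho$ is the probability that the origin is connected to infinity,
  $$
  \rho\ge(1-Ce^{-r})\,\nu^+_{B_r}(\omega_0).
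  $$
  Now couple $\nu^+_\Lambda$ and $\nu^+$ monotonically.  They differ at
  $t\in U$ with probability
  $(\nu_\Lambda^+(\omega_t)-\rho)/2\le(\nu^+_{B_r}(\omega_0)-\rho)/2
  \le Ce^{-r}$.  Sum over $t\in U$.

  2) Let $A\subset U$.  If $|A|$ is odd, $\omega^A$ has mean 0 under both
  laws.  Suppose $|A|$ is even.  Identify the torus with $B=[1,L]^2$ and
  let $B'=[2,L-1]^2$.  By Griffiths' inequalities, both
  $\nu_L(\omega^A)$ and $\nu^\pm(\omega^A)$ lie between
  $\nu_B^{\mathrm{free}}(\omega^A)$ and $\nu^+_{B'}(\omega^A)$.  The first
  bound is the probability, in the free random-cluster measure on $B$,
  that every cluster meets $A$ in an even number of sites.  W.p.\ at least
  $1-CLe^{-r}$, an open circuit in $B$ surrounds $U$.  Given the outermost
  one, $\Gamma$, the probability of that event is
  $\nu^+_{\mathrm{int}\,\Gamma}(\omega^A)\ge\nu^+_{B'}(\omega^A)$.  The
  two bounds therefore differ by at most $CLe^{-r}$.  Summing over
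  $A\subset U$ bounds the distance between the marginals.
\end{proof}

\end{document}
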